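# Linear rates free of the operator norm for split feasibility problems and their applications to Gaussian signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive stepsizes remove the operator norm from the implementation of CQ-type algorithms. For consistent split feasibility problems with a linear error bound, we remove it from the convergence rate as well. Let $\kappa$ be the condition number of the problem restricted to the constraint set $C$. In infinite-dimensional Hilbert spaces, the optimal worst-case convergence factor of deterministic oracle algorithms is exactly $(\kappa^2-1)/(\kappa^2+1)$. A Mann-type iteration without inertia comes arbitrarily close to this factor. When the target set is a point, the factor is attained with no parameters, using one projection onto the intersection of $C$ with a half-space per step.

For Gaussian matrices with a planted solution, inertia gives a better rate. At any fixed margin above the recovery threshold, a randomized inertial algorithm solves the problem for arbitrary closed convex sets with nearly the factor known for subspaces of the same statistical dimensions. The constants depend neither on the dimensions nor on the number of iterations.

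**KEYWORDS:** split feasibility problem, adaptive stepsize, Mann-type method, inertial method, optimal rate, signal recovery

**MSC Classification:** 47J25; 65K15; 90C25; 90C60; 94A12

## 1 | INTRODUCTION

The split feasibility problem (shortly, SFP) of Censor and Elfving [1] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Its basic solver is Byrne's CQ algorithm [2], whose stepsize stays below $2/\|A\|^2$. López et al. [3] replaced this stepsize by a quotient of computable residuals. Zhou, Tan and Li [4] combined that rule with inertia, proved strong convergence for the more general split variational inclusion problem, and reported fast convergence in experiments that include sparse recovery.

The theorems of [4] contain no rate, which leaves two questions. Can $\|A\|$ be removed from the speed of an algorithm? If so, does inertia then help? The rule of [3] does not settle the first question. For the matrices with orthonormal rows used in [4, Example 5.3], it is just a multiple of $1/\|A\|^2$.

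Both questions matter in signal recovery. Let $A$ be an $M\times N$ Gaussian matrix and let $M_0$ be the statistical dimension of the tangent cone of $C$ at the signal. Recovery becomes possible at $M\approx M_0$ [5]. When $N\gg M>M_0$, the norm of $A$ is far larger than its gain on that cone. The closest earlier results are of three kinds.

- Projected gradient descent has a dimension-free rate once $M$ exceeds the threshold by a large enough factor [6, 7]. Oymak, Recht and Soltanolkotabi [7] obtain the factor $\sqrt{6.85M_0/M}$, and another dimension-free factor for $M>4M_0$. In the remaining range their factor is $1-0.3(\sqrt M-\sqrt{M_0})^2/(M+N)$.
- The restart schemes of [8, 9] converge linearly under error bounds, at rates that involve $\|A\|$.
- Approximate message passing [10, 11] with convex projections has the factor $\sqrt{M_0/M}$. Berthier, Montanari and Nguyen [12] proved this for a fixed number of iterations as $M,N\to\infty$ proportionally. The finite-sample theory of Reeves [13] for non-separable maps covers a sublogarithmic number of iterations. Li and Wei [14] treat polynomially many iterations for particular separable maps.

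The contributions of this paper, all for consistent problems, are as follows.

(i) Under a linear error bound on $C$, we obtain the factor $(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ depends only on the action of $A$ on $C$. When $Q$ is a point, an algorithm with no parameters attains it (Theorem 1). For every $Q$, a relaxed CQ iteration with tuned parameters comes arbitrarily close to it (Theorem 2).

(ii) In infinite dimensions, no deterministic oracle algorithm, inertial or not, guarantees a smaller factor in terms of $\kappa$ (Theorem 3).

(iii) For Gaussian problems with a planted solution and a margin $\varepsilon$ above the threshold, an adaptive inertial algorithm has the factor $\rho+\varepsilon$, where $\rho\approx\sqrt{M_0/M}$ if $Q$ is a point (Theorem 4). The convex sets, the ratio $N/M$ and the number of iterations are unrestricted.

(iv) In noiseless Gaussian recovery, the algorithm with no parameters already has a factor close to $2\rho/(1+\rho^2)$, down to the threshold (Theorem 5).

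Sect. 2 states the problem and collects the tools. Sect. 3 contains the algorithms and their analysis. Applications are given in Sect. 4 and two examples in Sect. 5.

## 2 | STATE OF PROBLEM AND PRELIMINARIES

### 2.1 | State of problem

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed convex subsets of real Hilbert spaces, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. We seek $z^*$ with

$$z^*\in C\quad\text{and}\quad Az^*\in Q.\tag{SFP}$$

The solution set $\Gamma$ is assumed to be nonempty. Write $d(\cdot,\cdot)$ for distance, $P$ for metric projection, and $r(z)=(I-P_Q)Az$. For $0<\ell\le L$, consider the conditions

(C1) $\|r(z)\|\ge\ell\,d(z,\Gamma)$ for all $z\in C$;

(C2) $\|A(z-z^*)\|\le L\|z-z^*\|$ for all $z\in C$ and $z^*\in\Gamma$.

Put
$$\kappa=\frac L\ell,\qquad \gamma=\frac{\kappa^2-1}{\kappa^2+1}.$$
The inequality in (C2) always holds with $L=\|A\|$, but the best $L$ can be arbitrarily smaller.

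In the **Gaussian model**, $\mathcal H_1=\mathbb R^N$, $\mathcal H_2=\mathbb R^M$, and $A$ has independent $\mathcal N(0,1/M)$ entries. Moreover,
$$C=z^*+C_0,\qquad Q=Az^*+Q_0,$$
where $z^*$ is deterministic and $C_0,Q_0$ are deterministic closed convex sets containing $0$. Let $T_1,T_2$ be the closed cones generated by $C_0,Q_0$. Throughout, $g\in\mathbb R^N$ and $h\in\mathbb R^M$ have independent $\mathcal N(0,1/M)$ entries and are independent of $A$. Define
$$\bar\omega_1=\mathbb E\|P_{T_1}g\|,\qquad \bar\omega_2=\mathbb E\,d(h,T_2),\qquad \rho=\bar\omega_1/\bar\omega_2 .$$
For $\varepsilon\in(0,1)$, the margin condition is

(C3) $\bar\omega_2-\bar\omega_1\ge\varepsilon$.

Since $\bar\omega_2\le1$, it implies $\rho\le1-\varepsilon$.

To interpret these quantities, let $\delta_1=M\,\mathbb E\|P_{T_1}g\|^2$ and $\delta_2=M\,\mathbb E\|P_{T_2}h\|^2$ be the statistical dimensions of the cones [5]. By the Gaussian Poincaré inequality, $M\bar\omega_1^2$ and $M\bar\omega_2^2$ are within $1$ of $\delta_1$ and $M-\delta_2$, respectively. Thus (C3) is a margin above the threshold $M=\delta_1+\delta_2$, and
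$$\rho^2=\frac{\delta_1}{M-\delta_2}+O\Big(\frac1{\varepsilon^2M}\Big).$$

### 2.2 | Preliminaries

**Lemma 1** (see [15]). Let $D$ be nonempty, closed and convex.

(1) A point $p\in D$ equals $P_Dx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in D$.

(2) The mappings $P_D$ and $I-P_D$ are firmly nonexpansive. They are the gradients of the convex functions $\frac12\|x\|^2-\frac12d(x,D)^2$ and $\frac12d(x,D)^2$, respectively.

In the Gaussian model, set
$$\psi_1(x)=\tfrac12\|x\|^2-\tfrac12d(x,C_0)^2,\qquad \psi_2(x)=\tfrac12d(x,Q_0)^2,\qquad \varphi_i=\sqrt{2\psi_i}.$$
Since $0\in C_0$, Lemma 1 gives $\|\nabla\psi_i\|\le\varphi_i$. Hence each $\varphi_i$ is 1-Lipschitz. For $t>0$, define
$$\omega_1(t)=\mathbb E\varphi_1(tg)/t,\qquad \omega_2(t)=\mathbb E\varphi_2(th)/t .$$
Dividing $C_0$ and $Q_0$ by $t$ replaces $\varphi_i(x)$ by $\varphi_i(tx)/t$. As $t\downarrow0$, the sets $C_0/t$ and $Q_0/t$ increase, and their unions are dense in $T_1$ and $T_2$. Therefore
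$$\omega_1(t)\uparrow\bar\omega_1,\qquad \omega_2(t)\downarrow\bar\omega_2\qquad\text{as }t\downarrow0.\tag{1}$$
Under (C3), both of these monotone functions take values in $[0,1]$.

**Lemma 2** (Gaussian concentration [16] and Gordon's inequalities [17]).

(1) If $F$ is a 1-Lipschitz function of independent $\mathcal N(0,1/M)$ variables, then $\mathbb P(F-\mathbb EF\ge\eta)\le\exp(-M\eta^2/2)$ for $\eta>0$.

(2) Let $X,Y$ be nonempty compact subsets of the unit spheres of $\mathbb R^N,\mathbb R^M$. Put $w_X=\mathbb E\max_{x\in X}\langle g,x\rangle$ and $w_Y=\mathbb E\max_{v\in Y}\langle h,v\rangle$. Then
$$\mathbb E\min_{x\in X}\max_{v\in Y}\langle Ax,v\rangle\ge w_Y-w_X,\qquad \mathbb E\max_{x\in X}\max_{v\in Y}\langle Ax,v\rangle\le w_Y+w_X .$$

**Lemma 3.** In the Gaussian model, let $\bar\omega_2>0$ and $\eta>0$. With probability at least $1-2\exp(-M\eta^2/2)$, every $z\in C$ satisfies
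$$\|r(z)\|\ge(\bar\omega_2-\bar\omega_1-M^{-1/2}-\eta)\|z-z^*\|,\qquad \|A(z-z^*)\|\le(\mathbb E\|h\|+\bar\omega_1+\eta)\|z-z^*\|.$$
If $Q_0=\{0\}$, the term $M^{-1/2}$ can be omitted.

*Proof.* We may assume $T_1\neq\{0\}$. Let $X$ and $Y$ consist of the unit vectors of $T_1$ and of the polar cone of $T_2$. Then $w_X\le\bar\omega_1$. The positive part of $\max_{v\in Y}\langle h,v\rangle$ is $d(h,T_2)$. Its negative part is at most $|\langle h,v_0\rangle|$ for a fixed $v_0\in Y$, and it vanishes if $Q_0=\{0\}$. So $w_Y\ge\bar\omega_2-M^{-1/2}$. Also,
$$\|r(z)\|\ge d(A(z-z^*),T_2)\ge\max_{v\in Y}\langle A(z-z^*),v\rangle .$$
Lemma 2 now gives the first bound. For the second, take $Y$ to be the whole sphere. □

The next lemma is a form of Bolthausen's conditioning method [18]. It is the rectangular version of the coupling in [13].

**Lemma 4.** Let $A$ be Gaussian as above and let $k\le\min\{M,N\}$. Suppose that $Ae_1,A^*s_1,\dots,Ae_k,A^*s_k$ are computed in this order. Suppose that each argument is a measurable function of the earlier answers and of randomness independent of $A$. On an enlarged probability space there are matrices $V,H\in\mathbb R^{N\times k}$, $U,G\in\mathbb R^{M\times k}$ and $W\in\mathbb R^{k\times k}$ such that:

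(1) $V$ and $U$ have orthonormal columns, and their ranges contain all the $e_j$ and all the $s_j$, respectively;

(2) each of $G,H,W$ has independent $\mathcal N(0,1/M)$ entries;

(3) $Ae_1=GV^*e_1$, and
$$AV=G+U(H^*V-W),\qquad A^*U=H+V(G^*U-W^*).\tag{2}$$

*Proof.* Obtain the columns $V_j,U_j$ from $e_j,s_j$ by the Gram–Schmidt process. In case of linear dependence, choose a new orthogonal unit vector measurably. Take $W$ independent of everything else, and put
$$G_j=AV_j+\sum_{i<j}\big(W_{ij}-\langle U_i,AV_j\rangle\big)U_i,\qquad H_i=A^*U_i+\sum_{j\le i}\big(W_{ij}-\langle U_i,AV_j\rangle\big)V_j .$$
Reveal $AV_1,A^*U_1,AV_2,\dots$ in turn. At each moment, the block of $A$ between the orthogonal complements of the columns already used is conditionally Gaussian, with independent $\mathcal N(0,1/M)$ entries in orthonormal bases. This block supplies the component of $G_j$ orthogonal to $U_1,\dots,U_{j-1}$, and unused entries of $W$ supply the rest. The same holds for $H_i$ with $V_1,\dots,V_i$. So each of $G_1,H_1,G_2,\dots$ has conditional law $\mathcal N(0,I/M)$ given the past. This proves assertion (2).

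Considering $i<j$ and $j\le i$ separately gives $U^*G+H^*V=U^*AV+W$. The columns of $AV-G$ lie in the range of $U$, and those of $A^*U-H$ lie in the range of $V$. The two identities follow. Finally, $e_1$ is a multiple of $V_1$ and $G_1=AV_1$. □

## 3 | TWO ADAPTIVE ITERATIVE ALGORITHMS

The first algorithm is for $Q=\{y\}$, so that $r(z)=Az-y$.

> **Algorithm 1** Adaptive Mann-type algorithm
>
> Take $z_0\in C$. If $r(z_0)=0$, stop. Otherwise put $S_0=1/\|r(z_0)\|$. For $n\ge1$, compute
> $$D_n=\{z:\langle r(z_{n-1}),Az-y\rangle\le0\},\qquad u_n=P_{C\cap D_n}(z_{n-1}).$$
> If $r(u_n)=0$, set $z_n=u_n$ and stop. Otherwise compute
> $$w_n=\frac1{\|r(u_n)\|},\qquad S_n=S_{n-1}+w_n,\qquad z_n=\frac{S_{n-1}z_{n-1}+w_nu_n}{S_n}.$$

For general $Q$ and $0<\mu<L^2$, we use the relaxed CQ mapping
$$\mathcal M(z)=(1-\theta)z+\theta P_C\big(z-\mu^{-1}A^*r(z)\big),\qquad \theta=\frac{2\mu}{L^2+\mu}.\tag{3}$$
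The second algorithm is for the Gaussian model.

> **Algorithm 2** Adaptive inertial algorithm
>
> Given $\varepsilon\in(0,1)$, put
> $$\xi=\frac{\varepsilon^2}{30},\quad \zeta=\frac{\xi^4}{500},\quad k_0=\Big\lceil\frac{40}{\varepsilon^2}\Big\rceil,\quad k=\Big\lceil\frac4\varepsilon\Big(\ln\frac{108}{\varepsilon\zeta}+(k_0+3)\ln\frac2\varepsilon\Big)\Big\rceil,\quad \bar k=k+k_0+3.$$
> Start from $z=z_0\in C$ and repeat the following round.
>
> **Step 1.** Replace $z$ by $\mathcal M^{k_0}(z)$, with $L=3$ and $\mu=\varepsilon^2/8$. If $r(z)=0$, stop. Choose the scale $t\in\{2^i:i\in\mathbb Z\}$ with $t/2<6\|r(z)\|/(\varepsilon\zeta)\le t$.
>
> **Step 2.** Draw fresh independent vectors $g,g'\sim\mathcal N(0,I_N/M)$ and $h\sim\mathcal N(0,I_M/M)$. Compute
> $$\hat\beta=\big(\|g\|^2-t^{-2}d(z+tg,C)^2\big)^{1/2},\qquad \hat\chi=t^{-1}d(Az+th,Q).$$
> Round these to nearest points $\beta,\chi$ of the grid $\{\zeta,2\zeta,\dots\}\cap(0,1]$. Set $\lambda=\chi^{-2}$ and $\alpha=\beta^2\chi^{-2}$.
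>
> **Step 3.** Put $u_1=P_C(z+tg')$ and $s_0=0$. For $j=1,\dots,k$, compute
> $$s_j=(I-P_Q)(Au_j+\alpha s_{j-1}),\qquad u_{j+1}=P_C(u_j-\lambda A^*s_j).$$
>
> **Step 4.** If $\|r(u_{k+1})\|<\|r(z)\|$, replace $z$ by $u_{k+1}$.
>
> Let $z_n$ be the point held after $\lfloor n/\bar k\rfloor$ rounds.

If either algorithm stops, its last point is taken as every later iterate.

*Remark 1.*

(1) An iteration of Algorithm 1 needs one product with each of $A$ and $A^*$. Put $a=A^*r(z_{n-1})$. By Lemma 1, $u_n=P_C(z_{n-1}-\lambda a)$ whenever $\lambda\ge0$ solves the monotone scalar equation
$$\langle a,\,z_{n-1}-P_C(z_{n-1}-\lambda a)\rangle=\|r(z_{n-1})\|^2 .$$
For $C=\mathcal H_1$, the root is the stepsize of [3, 4] with $\sigma_n=1$ in the notation of [4].

(2) In Algorithm 2, computing $z_n$ takes at most $n$ evaluations of each of $A,A^*,P_C,P_Q$. Step 3 is the CQ algorithm with inertia on the residual.

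(3) Several ingredients are known. Projection onto a cut of $C$ is used in level methods [19], and averaging residuals with nonpositive inner products goes back to Gilbert [20]. A long projected step followed by averaging, as in (3), appears in conditional gradient methods [21]. Step 3 is generalized approximate message passing [11] with frozen coefficients, and Step 2 adapts the random probing used in [22]. The use of noise to weaken the dependence of $z$ on $A$ is borrowed from adaptive data analysis [23].

**Theorem 1.** Let $Q=\{y\}$, and suppose that (C1) and (C2) hold. The sequence generated by Algorithm 1 converges in norm to a point $\hat z\in\Gamma$, and for $n\ge1$,
$$\|r(z_n)\|\le3\sqrt{n+1}\,\gamma^n\|r(z_0)\|,\qquad \|z_n-\hat z\|\le6\kappa\sqrt{n+1}\,\gamma^n\,d(z_0,\Gamma).$$

*Proof.* Every $z^*\in\Gamma$ belongs to $C\cap D_j$. Hence Lemma 1 gives
$$\langle z_{j-1}-z^*,u_j-z^*\rangle\ge\|u_j-z^*\|^2.\tag{4}$$
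Assume that the algorithm has not stopped by step $n$. We have $S_jr(z_j)=S_{j-1}r(z_{j-1})+w_jr(u_j)$. The last summand is a unit vector, and its inner product with the first is nonpositive because $u_j\in D_j$. Thus
$$S_n^2\|r(z_n)\|^2\le n+1.\tag{5}$$

Put $x_j=1+2S_{j-1}/w_j>1$. By (C2), $w_j\|u_j-z^*\|\ge1/L$. Together with (4), this yields
$$\begin{aligned}S_j^2\|z_j-z^*\|^2&\ge S_{j-1}^2\|z_{j-1}-z^*\|^2+(2S_{j-1}w_j+w_j^2)\|u_j-z^*\|^2\\&\ge S_{j-1}^2\|z_{j-1}-z^*\|^2+x_j/L^2 .\end{aligned}$$
Also $S_0\|z_0-z^*\|\ge1/L$. Sum over $j\le n$ with $z^*=P_\Gamma z_n$, and use (C1) and (5):
$$1+\sum_{j=1}^nx_j\le L^2S_n^2\,d(z_n,\Gamma)^2\le\kappa^2(n+1).$$
So the mean of $x_1,\dots,x_n$ is at most $\bar x=\kappa^2+(\kappa^2-1)/n$. The function $\ln\frac{x-1}{x+1}$ is increasing and concave for $x>1$. By Jensen's inequality,
$$\frac{S_0}{S_n}=\prod_{j=1}^n\frac{x_j-1}{x_j+1}\le\Big(\frac{\bar x-1}{\bar x+1}\Big)^n\le\Big(1+\frac1n\Big)^n\gamma^n\le3\gamma^n .$$
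With (5), this proves the first bound.

By (4), $\|u_j-z^*\|\le\|z_{j-1}-z^*\|$. Hence $\|z_j-z^*\|$ is nonincreasing for every $z^*\in\Gamma$, and $\|z_m-z_n\|\le2d(z_n,\Gamma)$ for $m\ge n$. Convergence and the second bound now follow from $d(z_n,\Gamma)\le\|r(z_n)\|/\ell$ and $\|r(z_0)\|\le L\,d(z_0,\Gamma)$. □

**Theorem 2.** Suppose that (C1) and (C2) hold, with $Q$ arbitrary. Let $0<\mu<\ell^2$, $z_0\in C$ and $z_{n+1}=\mathcal M(z_n)$. Then
$$\ell\,d(z_n,\Gamma)\le\|r(z_n)\|\le\Big(1-\frac{\mu}{\ell^2}\Big)^{-1/2}\Big(\frac{L^2-\mu}{L^2+\mu}\Big)^n\|r(z_0)\|.$$
The factor $(L^2-\mu)/(L^2+\mu)$ tends to $\gamma$ as $\mu\uparrow\ell^2$.

*Proof.* Fix $z^*\in\Gamma$ and put $\Phi(z)=\|r(z)\|^2-\mu\|z-z^*\|^2$. For $z\in C$, let $v=P_C(z-\mu^{-1}A^*r(z))-z^*$. Lemma 1 gives
$$\langle r(z),Av\rangle-\mu\langle z-z^*,v\rangle\le-\mu\|v\|^2 .$$
Since $(1-\theta)P_QAz+\theta Az^*\in Q$, we have $\|r(\mathcal Mz)\|\le\|(1-\theta)r(z)+\theta Av\|$. Also $\mathcal Mz-z^*=(1-\theta)(z-z^*)+\theta v$. Expanding both squares and using (C2),
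$$\Phi(\mathcal Mz)\le(1-\theta)^2\Phi(z)+\big[\theta^2(L^2-\mu)-2\theta(1-\theta)\mu\big]\|v\|^2 .$$
The bracket vanishes by the choice of $\theta$. Hence $\Phi(z_n)\le(1-\theta)^{2n}\|r(z_0)\|^2$. For $z^*=P_\Gamma z_n$, condition (C1) gives $\Phi(z_n)\ge(1-\mu/\ell^2)\|r(z_n)\|^2$. □

The next theorem shows that $\gamma$ cannot be improved. Its proof restricts the classical chain example [24] to a suitable simplex.

**Theorem 3.** Let $\mathcal H_1,\mathcal H_2$ be infinite-dimensional, let $\kappa>1$, and let $n,n'$ be nonnegative integers. Consider any deterministic algorithm that receives $\kappa$, $y$ and $z_0=0$, and returns a point $\hat z$ after

- at most $n$ calls to $A^*$, and
- at most $n'$ calls to $A$, to $P_C$, or to $P_{C\cap D}$ for closed half-spaces $D$ of its choice (an empty intersection is reported).

Then there is an instance with $Q=\{y\}$, $0\in C$ and $\Gamma=\{z^*\}$, satisfying (C1) and (C2) with $L/\ell=\kappa$, on which
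$$\|z^*\|=1\qquad\text{and}\qquad\|\hat z-z^*\|\ge\gamma^n .$$

*Proof.* Let $f_1,f_2,\dots\in\mathcal H_1$ and $b_0,b_1,\dots\in\mathcal H_2$ be orthonormal sequences. Define
$$p_j=\sqrt{1-\gamma^2}\sum_{i=1}^j\gamma^{i-1}f_i,\qquad z^*=\lim_jp_j,\qquad C=\overline{\operatorname{conv}}\{p_0,p_1,\dots\}.$$
Let $Af_i=(b_{i-1}-\gamma b_i)/\sqrt{1-\gamma^2}$, let $A$ vanish on the orthogonal complement of the $f_i$, and put $y=b_0$. Then $A$ is bounded, $Az^*=y$, and
$$y-Ap_j=\gamma^jb_j,\qquad \langle z^*-p_i,z^*-p_j\rangle=\gamma^{2\max\{i,j\}}.$$
For a finite convex combination $z=\sum\theta_jp_j$, put $a_j=\theta_j\gamma^j\ge0$. Then $\|r(z)\|^2=\sum a_j^2$, and
$$\sum_ja_j^2\le\|z-z^*\|^2=\sum_{i,j}a_ia_j\gamma^{|i-j|}\le\frac{1+\gamma}{1-\gamma}\sum_ja_j^2=\kappa^2\sum_ja_j^2 .$$
By continuity, $\Gamma=\{z^*\}$, and (C1) and (C2) hold with $\ell=1/\kappa$ and $L=1$.

We choose the two sequences while the algorithm runs. After $j$ calls to $A^*$, exactly $f_1,\dots,f_j$ and $b_0,\dots,b_j$ are fixed. At the next such call, choose $f_{j+1},b_{j+1}$ orthogonal to their predecessors and to every vector submitted so far. This includes the current argument and the normals of the half-spaces. At the end, choose all remaining vectors in the same way, with the $f_i$ also orthogonal to $\hat z$.

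Each answer depends only on vectors that are already fixed. Indeed, suppose that $j$ calls to $A^*$ have been made.

- A submitted $x$ is orthogonal to $f_i$ for $i>j$, so $Ax=\sum_{i\le j}\langle x,f_i\rangle Af_i$.
- A submitted $s$ is orthogonal to $b_i$ for $i>j$, so $A^*s=\sum_{i\le j+1}\langle s,Af_i\rangle f_i$.
- The orthogonal projection onto $\operatorname{span}\{f_1,\dots,f_j\}$ maps $C$ onto $\operatorname{conv}\{p_0,\dots,p_j\}\subset C$. On $C$, it preserves membership in a submitted half-space and does not increase the distance to a submitted point. So projection queries can be answered from this finite simplex.

Finally, $\hat z$ is orthogonal to $f_i$ for all $i>n$. Hence $\|\hat z-z^*\|\ge\|z^*-p_n\|=\gamma^n$. □

We now turn to Algorithm 2. For the rest of this section we work in the Gaussian model under (C3). The letter $K$ denotes constants that depend only on $\varepsilon$ and may change from line to line. A probability bound $K\exp(-cM)$ is trivial for bounded $M$ after enlarging $K$, so we may assume that $M$ is large in terms of $\varepsilon$.

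Let $\psi\in\{\psi_1,\psi_2\}$, $\beta\in[0,1]$ and $m>0$. We say that a matrix $H$ with $k$ columns *fits* $(\psi,\beta,m)$ if
$$\big|\psi(Hv)-\tfrac12\beta^2\|v\|^2\big|\le\xi^4m^2/8\qquad\text{whenever }\|v\|\le3m .$$
The following deterministic lemma is the key step. It shows that an arbitrary perturbation is contracted at the same rate as the main term.

**Lemma 5.** Suppose that $H$ fits $(\psi,\beta,m)$, $\|a\|\le m$ and $\|\Delta\|\le\xi m$. Then $p=\nabla\psi(Ha+\Delta)$ satisfies
$$\|p\|\le(\beta+2\xi)m,\qquad \|H^*p-\beta^2a\|\le\xi(\beta+\xi)m .$$

*Proof.* By scaling, let $m=1$. First,
$$\|p\|\le\sqrt{2\psi(Ha)}+\xi\le\beta+\xi^2/2+\xi\le\beta+2\xi .$$
Fix a unit vector $v\in\mathbb R^k$. Put $\tau=\xi/(2\beta+\xi)\le1$, $\sigma=\xi^2/2$ and $p'=\nabla\psi(H(a+\tau v))$. Firm nonexpansiveness gives $\|p-p'\|^2\le\langle\Delta-\tau Hv,p-p'\rangle$. Hence
$$\tau\langle Hv,p-p'\rangle\le\|\Delta\|\,\|p-p'\|-\|p-p'\|^2\le\xi^2/4 .$$
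By convexity and the fitting property,
$$\langle Hv,p'\rangle\le\frac{\psi(H(a+(\tau+\sigma)v))-\psi(H(a+\tau v))}{\sigma}\le\beta^2\Big(\langle a,v\rangle+\tau+\frac\sigma2\Big)+\frac{\xi^4}{4\sigma}.$$
Therefore
$$\langle v,H^*p-\beta^2a\rangle\le\beta^2\tau+\frac{\xi^2}{4\tau}+\frac{3\xi^2}4\le\beta\xi+\xi^2 .$$
Take the supremum over $v$. □

**Lemma 6.** Let $i\in\{1,2\}$, $\beta\in[0,1]$ and $m>0$. Suppose that $|\omega_i-\beta|\le5\zeta$ on $[\zeta m,3m]$. Then a matrix $H$ with $k$ columns and independent $\mathcal N(0,1/M)$ entries fits $(\psi_i,\beta,m)$ with probability at least $1-K\exp(-M\zeta^2/2)$.

*Proof.* By scaling, let $m=1$. Take a $\zeta/(27k)$-net of nonzero points in the ball of radius 3 in $\mathbb R^k$. Add the $2k$ signed coordinate vectors of length $6\sqrt k$. The number of points depends only on $\varepsilon$. By Lemma 2, with the stated probability all these points satisfy
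$$\big|\varphi_i(Hv)-\|v\|\,\omega_i(\|v\|)\big|\le\zeta\|v\| .$$

The convex hull of the added points contains the ball of radius 6. So the convex function $f(v)=\psi_i(Hv)$ lies in $[0,72k]$ on that ball, and it is $24k$-Lipschitz on the ball of radius 3.

At a net point with $\|v\|\ge\zeta$,
$$\big|f(v)-\tfrac12\beta^2\|v\|^2\big|\le\tfrac12\cdot6\zeta(2+\zeta)\|v\|^2\le55\zeta .$$
At the other net points both terms lie in $[0,2\zeta^2]$. Hence the difference is at most $56\zeta\le\xi^4/8$ on the whole ball of radius 3. □

**Lemma 7.** Let $\beta,\chi\in(0,1]$ be deterministic. Suppose that $|\omega_1-\beta|\le5\zeta$ and $|\omega_2-\chi|\le5\zeta$ on $[\zeta^{k+1},\zeta^{-1}]$. Put $\lambda=\chi^{-2}$, $\alpha=\beta^2\chi^{-2}$ and $s_0=0$, and consider
$$e_1=P_{C_0}x,\qquad s_j=(I-P_{Q_0})(Ae_j+\alpha s_{j-1}),\qquad e_{j+1}=P_{C_0}(e_j-\lambda A^*s_j).\tag{6}$$
If $x=g$, then $\|e_{k+1}\|\le2(\rho+\varepsilon/4)^k$ with probability at least $1-K\exp(-M\zeta^2/2)$.

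*Proof.* Put $q=\lambda(\beta+2\xi)(\chi+2\xi)$. By (1), (C3) and $5\zeta\le\xi$,
$$2\xi\le q\le\frac{\beta+2\xi}{\chi-2\xi}\le\frac{\bar\omega_1+3\xi}{\bar\omega_2-3\xi}\le\rho+\frac{6\xi}{\varepsilon-3\xi}\le\rho+\frac\varepsilon4 .$$
Set $m_j=2q^{j-1}$ and $m_j'=\lambda(\chi+2\xi)m_j$. For $j\le k$, these deterministic numbers lie in $[\xi^k,3/\varepsilon]$. The corresponding intervals in Lemma 6 are therefore contained in $[\zeta^{k+1},\zeta^{-1}]$.

We may assume $N\ge k$, since appending zero coordinates to $C_0$ and Gaussian columns to $A$ changes neither (6) nor $\omega_1$. Apply Lemma 4 to (6). By Lemma 2, $\mathbb E\|W\|\le2\sqrt{k/M}$. Lemmas 2 and 6 show that, with the stated probability:

- $\|e_1\|\le\varphi_1(g)\le2$ and $\|W\|\le\xi^2/2$;
- $G$ fits $(\psi_2,\chi,m_j)$ and $H$ fits $(\psi_1,\beta,m_j')$ for every $j\le k$.

On this event, we prove by induction that for $j\le k$,
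$$\|e_j\|\le m_j,\qquad \|Ae_j+\alpha s_{j-1}-GV^*e_j\|\le\xi m_j.\tag{7}$$
For $j=1$ this holds because $Ae_1=GV^*e_1$.

Assume (7). Lemma 5, applied to $G$ with $a=V^*e_j$, gives
$$\|s_j\|\le(\chi+2\xi)m_j,\qquad \|G^*s_j-\chi^2V^*e_j\|\le\xi(\chi+\xi)m_j .$$
By (2), $e_j-\lambda A^*s_j=Ha'+\Delta'$, where
$$a'=-\lambda U^*s_j,\qquad \Delta'=\lambda V\big(\chi^2V^*e_j-G^*s_j+W^*U^*s_j\big).$$
Since $\|W\|\,\|s_j\|\le\xi^2m_j$, we get $\|a'\|\le m_j'$ and $\|\Delta'\|\le\xi m_j'$. Lemma 5, now applied to $H$, gives
$$\|e_{j+1}\|\le(\beta+2\xi)m_j'=m_{j+1},\qquad \|H^*e_{j+1}+\alpha U^*s_j\|\le\xi(\beta+\xi)m_j' .$$
For $j=k$, the first inequality is the assertion of the lemma. For $j<k$, (2) gives
$$Ae_{j+1}+\alpha s_j-GV^*e_{j+1}=U\big(H^*e_{j+1}+\alpha U^*s_j-WV^*e_{j+1}\big).$$
The norm of this vector is at most $\xi(\beta+\xi)m_j'+\xi^2m_j'=\xi m_{j+1}$. This completes the induction. □

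**Theorem 4.** For each $\varepsilon\in(0,1)$ there are $K,c>0$, depending only on $\varepsilon$, with the following property. Consider any Gaussian model satisfying (C3). Fix $R>0$, and let $z_0\in C$ be a measurable function of $A$ with $\|z_0-z^*\|\le R$. Then the sequence generated by Algorithm 2 satisfies:

(a) for each $n\ge1$, with probability at least $1-K\exp(-cM)$,
$$\|z_n-z^*\|\le K(\rho+\varepsilon)^nR;$$

(b) with probability at least $1-K\exp(-cM)$, we have $z_n\to z^*$ and
$$\limsup_{n\to\infty}\|z_n-z^*\|^{1/n}\le\rho+\varepsilon .$$

*Proof.* Put $c=\zeta^2/6$, $\rho_1=\rho+\varepsilon/4$ and $\rho_2=\rho+\varepsilon/2$. Note that $\varepsilon/2\le\rho_2<1$.

**Progress in one round.** Apply Lemma 3 with $\eta=\varepsilon/4$. It gives an event $\mathcal E$, determined by $A$ and of probability at least $1-2\exp(-cM)$, on which
$$\tfrac\varepsilon2\|z-z^*\|\le\|r(z)\|\le\|A(z-z^*)\|\le3\|z-z^*\|\qquad\text{for all }z\in C.\tag{8}$$
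We follow the algorithm on $\mathcal E$. By Theorem 2, Step 1 multiplies the residual norm by at most $\sqrt2(1-\varepsilon^2/37)^{k_0}\le1/2$. Step 4 does not increase it. Hence $z_n\to z^*$, and each scale $t$ is used at most once.

Call a round *successful* if $\|u_{k+1}-z^*\|\le3t\rho_1^k$. In that case, (8), the inequality $\rho_1/\rho_2\le1-\varepsilon/4$ and the choice of $k$ give
$$\|r(u_{k+1})\|\le\frac{108}{\varepsilon\zeta}\,\rho_1^k\,\|r(z)\|\le\rho_2^{\bar k}\,\|r(z)\|.\tag{9}$$

**The parameters.** Condition on $A$ and on the history up to the end of Step 1 of a round. Put $e=(z-z^*)/t$. By (8), $\|e\|\le\zeta/3$ and $\|Ae\|\le\zeta$. We have
$$\hat\beta^2=t^{-2}\varphi_1(t(g+e))^2-2\langle g,e\rangle-\|e\|^2,\qquad \hat\chi=t^{-1}\varphi_2(t(h+Ae)).$$
Except with probability at most $6\exp(-M\zeta^2/2)$,
$$|\langle g,e\rangle|\le\zeta\|e\|,\qquad |\varphi_1(tg)/t-\omega_1(t)|\le\zeta,\qquad |\varphi_2(th)/t-\omega_2(t)|\le\zeta .$$
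Then $\hat\beta$ is within $\zeta$ of $\varphi_1(t(g+e))/t$. Since the $\varphi_i$ are 1-Lipschitz, $\hat\beta$ and $\hat\chi$ are within $3\zeta$ of $\omega_1(t)$ and $\omega_2(t)$. After rounding,
$$|\beta-\omega_1(t)|\le4\zeta,\qquad |\chi-\omega_2(t)|\le4\zeta.\tag{10}$$

**Removing the dependence on $A$.** The vectors $(u_j-z^*)/t$ and $s_j/t$ follow (6) for the sets $C_0/t$ and $Q_0/t$, with $x=g'+e$. Let $B_t(A)$ be the set of $x$ for which this recursion ends with $\|e_{k+1}\|>3\rho_1^k$ for some grid pair satisfying (10).

The density of $g'+e$ with respect to the law of $g'$ has second moment $\exp(M\|e\|^2)$. By the Cauchy–Schwarz inequality, the conditional probability that the round fails is at most
$$\pi_t(A):=6\exp(-M\zeta^2/2)+\exp(M\zeta^2/18)\,\mathbb P\big(g\in B_t(A)\mid A\big)^{1/2}.$$
This bound depends on the history only through $t$.

Call a scale $t$ *regular* if each of $\omega_1,\omega_2$ varies by at most $\zeta$ on $[\zeta^{k+1}t,\zeta^{-1}t]$. Any point belongs to at most $1+(k+2)\log_2(1/\zeta)$ of these intervals. Each $\omega_i$ is monotone with values in $[0,1]$. Hence the number of irregular scales is at most
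$$K_1=2\zeta^{-1}\big(1+(k+2)\log_2(1/\zeta)\big).$$
For a fixed regular $t$, Lemma 7 applies to $C_0/t$, $Q_0/t$ and each grid pair satisfying (10). A union bound over the grid and Jensen's inequality give
$$\mathbb E\,\pi_t(A)\le K\exp\big(M\zeta^2/18-M\zeta^2/4\big)\le K\exp(-cM).\tag{11}$$

**Proof of (a).** Put $c_0=\ln(1+\varepsilon/2)/\ln(2/\varepsilon)\in(0,1)$. Then $\rho_2^{1-c_0}\le\rho_2(1+\varepsilon/2)\le\rho+\varepsilon$.

Let $\mathcal T$ be the set of scales in $[18R\rho_2^n/(\varepsilon\zeta),\,18R/(\varepsilon\zeta)]$. This set is deterministic and has at most $1+n\log_2(2/\varepsilon)$ elements. On $\mathcal E$, let $F$ be the number of failed rounds whose scale is a regular element of $\mathcal T$. Put $F=0$ outside $\mathcal E$. Each scale is used at most once, so (11) gives $\mathbb EF\le Kn\exp(-cM)$. By Markov's inequality, $\bar kF\le c_0n$ except with probability $K\exp(-cM)$.

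Suppose that $\mathcal E$ occurs and $\bar kF\le c_0n$. Initially $\|r(z_0)\|\le3R$. If the residual norm is at most $3R\rho_2^n$ after Step 1 of one of the first $\lfloor n/\bar k\rfloor$ rounds, then (a) follows from (8). Otherwise all these rounds have scales in $\mathcal T$, and at most $K_1+F$ of them fail. By (9),
$$\|r(z_n)\|\le3R\,\rho_2^{\,n-\bar k(1+K_1+F)}\le3R\,(2/\varepsilon)^{\bar k(1+K_1)}(\rho+\varepsilon)^n .$$
Again (8) gives (a).

**Proof of (b).** Consider (6) for the cones $T_1,T_2$. Let $B_0(A)$ be the set of $x$ for which it ends with $\|e_{k+1}\|>2\rho_1^k$ for some grid pair with $|\beta-\bar\omega_1|\le5\zeta$ and $|\chi-\bar\omega_2|\le5\zeta$. Define $\pi_0(A)$ from $B_0(A)$ as above. For cones the functions $\omega_i$ are constant, so Lemma 7 gives (11) for $\pi_0$ as well.

As $t\downarrow0$, the nonexpansive mappings $P_{C_0/t}$ and $P_{Q_0/t}$ converge pointwise to $P_{T_1}$ and $P_{T_2}$. Together with (1), this shows that each $x\notin B_0(A)$ lies outside $B_t(A)$ for all small $t$. By Fatou's lemma, $\limsup_{t\downarrow0}\pi_t(A)\le\pi_0(A)$.

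On $\mathcal E$, either the algorithm stops at $z^*$ or its scales tend to zero. In the second case, apply the strong law for bounded martingale differences to the failure indicators. Almost surely, the upper density of failed rounds is at most $\pi_0(A)$. By Markov's inequality, $\pi_0(A)\le c_0$ except with probability $K\exp(-cM)$. Then (8) and (9) give
$$\limsup_n\|z_n-z^*\|^{1/n}\le\rho_2^{1-c_0}\le\rho+\varepsilon .\qquad\square$$

## 4 | THEORETICAL APPLICATIONS

### 4.1 | The signal recovery problem

Suppose that $y=Az^*$ is observed and that $z^*$ lies in a known closed convex set $C$. For example, $C$ may be the $\ell_1$-ball of radius $\|z^*\|_1$. For Gaussian $A$, this is the Gaussian model with $Q_0=\{0\}$ and $M_0=\delta_1$.

**Theorem 5.** In this setting, let $\eta>0$ and suppose that $\rho_\eta:=(\bar\omega_1+\eta)/\bar\omega_2<1$. With probability at least $1-2\exp(-M\eta^2/2)$, Algorithm 1 satisfies, for all $z_0\in C$ and $n\ge1$,
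$$\|z_n-z^*\|\le6\,\frac{1+\rho_\eta}{1-\rho_\eta}\,\sqrt{n+1}\,\Big(\frac{2\rho_\eta}{1+\rho_\eta^2}\Big)^n\|z_0-z^*\| .$$
On the same event, iterating (3) with suitable parameters achieves any larger factor.

*Proof.* Here $\mathbb E\|h\|=\bar\omega_2$. Lemma 3 gives $\Gamma=\{z^*\}$, together with (C1) and (C2) for $\ell=\bar\omega_2(1-\rho_\eta)$ and $L=\bar\omega_2(1+\rho_\eta)$. Then $\gamma=2\rho_\eta/(1+\rho_\eta^2)$. Apply Theorems 1 and 2. □

*Remark 2.* Theorem 5 gives a dimension-free rate in the range between the threshold and $4M_0$, where the bound of [7] depends on $N$. Near the threshold, it asymptotically requires $O((1-\rho)^{-2})$ iterations per digit of accuracy. Theorem 4, with $\varepsilon$ a small multiple of $1-\rho$, reduces this to $O((1-\rho)^{-1})$.

*Remark 3.* The results also cover noiseless measurements with the matrices of [4, Example 5.3]. For $M\le N$, Gram–Schmidt orthonormalization of the rows writes a Gaussian matrix as $\Lambda\hat A$, where the triangular factor $\Lambda$ is independent of $\hat A$. Given $\hat A$ and $y=\hat Az^*$, draw an independent copy of $\Lambda$ and run the algorithms on $(\Lambda\hat A,\Lambda y)$.

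### 4.2 | Recovery from corrupted measurements

Let $y=Az^*+\nu$, where $A$ is Gaussian and the deterministic corruption $\nu$ lies in a known closed convex set $B$. Taking $Q=y-B$ gives the Gaussian model with $Q_0=\nu-B$. Under (C3), Theorem 4 recovers $z^*$ with a factor close to $\sqrt{\delta_1/(M-\delta_2)}$. Here $\delta_2$ is the statistical dimension of the tangent cone of $B$ at $\nu$. The algorithm needs neither $\delta_1$ nor $\delta_2$.

### 4.3 | The split equality problem

Finding $x\in C$ and $x'\in Q$ with $A_1x=A_2x'$ is an instance of SFP. The constraint set is $C\times Q$, the operator is $(x,x')\mapsto A_1x-A_2x'$, and the target is $\{0\}$. If this product problem is consistent and satisfies (C1) and (C2), then Theorem 1 applies with its value of $\kappa$. The choice $A_2=I$ gives a parameter-free algorithm for SFP with general $Q$.

## 5 | EXAMPLES

**Example 5.1.** Let $a\ge2$, $C=\mathbb R\times\{0\}$, $Q=\{0\}$ and $A(x_1,x_2)=x_1+\sqrt{a^2-1}\,x_2$. Then $\|A\|=a$ and $\kappa=1$. The stepsize of [3, 4] equals $\sigma_n/a^2$, where $\sigma_n\in(0,2)$. A CQ step from a point of $C$ with this stepsize multiplies the error by $1-\sigma_n/a^2$. Halving the error therefore takes at least a constant times $\|A\|^2$ such steps. Algorithm 1 stops after one step.

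**Example 5.2.** This known computation (compare [25]) identifies $\rho$ as the best factor of Krylov methods in the subspace case. In the Gaussian model, take $C=\mathbb R^N$, $Q=\{y\}$, $z_0=0$ and $\|z^*\|=1$. Let $M,N\to\infty$ with $N/M\to\rho_0^2\in(0,1)$, so that $\rho\to\rho_0$.

The moments of the spectral measure of $A^*A$ at $z^*$ converge in probability to those of the Marchenko–Pastur law. The orthonormal polynomials of this law take the values $(-\rho_0)^{-j}$ at zero. For fixed $n$, the squared distance from $z^*$ to $\operatorname{span}\{(A^*A)^jA^*y:0\le j<n\}$ therefore tends to
$$\Big(\sum_{j=0}^n\rho_0^{-2j}\Big)^{-1}\ge(1-\rho_0^2)\rho_0^{2n}.$$
Theorem 4 matches this factor, up to $\varepsilon$, for arbitrary closed convex sets.

## 6 | CONCLUSIONS

For consistent split feasibility problems with a linear error bound, the operator norm can be removed from the convergence rate. The optimal deterministic factor in terms of the restricted condition number is $(\kappa^2-1)/(\kappa^2+1)$, and inertia cannot improve it in the worst case. For planted Gaussian problems with a margin above the threshold, inertia on the residual nearly attains the subspace factor, with no limit on the accuracy.

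Three limitations remain. The constants in Algorithm 2 were chosen for the proof and are too large for practical use. Inconsistent problems are not covered. The proofs use the convexity of $C$ and $Q$, so they do not treat split inclusions with general maximal monotone mappings.
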